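# Isomorphisms and Embeddings of STRIPS State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Lequen, Cooper and Maris compare STRIPS instances through mappings between their fluents. We ask what becomes of their three problems when arbitrary mappings between states are allowed. Our state spaces, like theirs, are labelled by operators and contain all states, reachable or not.

We prove that two state spaces are isomorphic exactly when, up to renaming operators, they have the same *two-way plans*, each of which leaves equally many fluents unmentioned in both. It follows that state-space isomorphism is in PSPACE, also for finite-domain instances without conditional effects. No such bound is known for succinctly represented graphs in general. With positive preconditions and goals, the problem is GI-complete if every operator has at most one effect, and PSPACE-complete if two effects are allowed. In contrast, the state-space versions of subinstance isomorphism and embedding are NEXP-complete.

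## 1 Introduction

Two models of a planning task may behave identically without being renamings of each other. Consider a ticket gate with fluents *ticket* and *open*, both initially true, and an empty goal. The operator *buy* makes both true, and the operator *pass* requires both. One modeller lets *pass* delete only *ticket*, while another lets it delete both fluents. No renaming turns one effect into two. Yet exchanging the states $\varnothing$ and $\{open\}$ turns one state space into the other.

Lequen, Cooper and Maris [1] study three comparisons between STRIPS instances: isomorphism (SI), subinstance isomorphism (SSI) and embedding (SE). Each is a mapping of fluents and operators. Each transfers plans or unsolvability because it induces a mapping of states, which is respectively an isomorphism, an injection and a surjection. The ticket gate shows that some useful mappings of states do not arise in this way. It is therefore natural to ask when the syntactic comparisons miss something, and how hard it is to detect what they miss.

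We call the corresponding problems on state spaces SI\*, SSI\* and SE\*, and determine their complexity.

| Comparison | Mapping fluents [1] | Mapping states |
|---|---|---|
| Isomorphism | GI-complete | **PSPACE-complete** |
| Subinstance isomorphism | NP-complete | **NEXP-complete** |
| Embedding | NP-complete | **NEXP-complete** |

For isomorphism, the main difficulty is the upper bound. State spaces have exponential size. Since they include unreachable states, the image of the initial state does not determine the mapping. For graphs given by circuits, isomorphism is PSPACE-hard [2] and solvable in exponential time [3], but it is not known to be in PSPACE. In planning, Shleyfman and Jonsson [4] proved it PSPACE-hard to decide whether an automorphism of the state transition graph maps one state to another. We know of no earlier matching upper bound.

We obtain one for labelled state spaces from a complete invariant. As observed in [1], an isomorphism preserves plans. We prove a converse, in which plans may also run backwards and test conditions, and in which we record how many fluents each plan leaves unmentioned. The same invariant shows that, for delete-free operators and for operators with one effect, the state space determines the operators themselves, up to a trivial ambiguity.

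Section 2 gives the definitions. Section 3 characterises isomorphic state spaces and settles SI\*. Section 4 treats unary and delete-free instances, and Section 5 settles SSI\* and SE\*. Section 6 discusses related work.

## 2 Preliminaries

### 2.1 Automated Planning

A *STRIPS instance* is a tuple $P=\langle F,I,O,G\rangle$, with fluents $F$, initial state $I\subseteq F$, operators $O$ and goal $G\subseteq F$. An operator $o$ applies in a state $s\subseteq F$ if $\mathsf{pre}(o)\subseteq s$, and yields $s[o]=(s\setminus\mathsf{eff}^-(o))\cup\mathsf{eff}^+(o)$. As in [1], preconditions and goals are positive. Without changing any transition, we assume that $\mathsf{eff}^+(o)$ is disjoint from $\mathsf{eff}^-(o)$ and $\mathsf{pre}(o)$. An instance is *unary* if every operator has at most one effect, and *delete-free* if every $\mathsf{eff}^-(o)$ is empty.

An instance in *finite-domain representation* (FDR) has variables $v$ with finite nonempty domains $D_v$. States are assignments, while $\mathsf{pre}(o)$, $\mathsf{eff}(o)$ and $G$ are partial assignments. Effects are unconditional unless stated otherwise. We regard STRIPS as the case where $D_v=\{0,1\}$ and preconditions and goals use only the value 1. We write $\mathsf{post}(o)$ for $\mathsf{eff}(o)$ extended by the preconditions on the variables that $o$ does not assign.

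The *state space* $\Theta^P$ consists of all states, the labelled transitions $\langle s,o,s[o]\rangle$, the initial state and the set of goal states. Connectivity always ignores the direction of transitions.

### 2.2 Mappings between state spaces

**Definition 1.** A *homomorphism* from $\Theta^P$ to $\Theta^{P'}$ is a pair $(h,\nu)$, where $h$ maps states to states and $\nu:O\to O'$, such that:

1. if $\langle s,o,t\rangle$ is a transition, then so is $\langle h(s),\nu(o),h(t)\rangle$;
2. $h$ maps goal states to goal states;
3. $h(I)=I'$.

It is an *isomorphism* if $h$ and $\nu$ are bijections whose inverses also form a homomorphism.

**Problem 1 (SI\*).**
*Input:* instances $P$ and $P'$.
*Output:* Yes iff $\Theta^P$ and $\Theta^{P'}$ are isomorphic.

**Problem 2 (SSI\*).**
*Input:* STRIPS instances $P$ and $P'$.
*Output:* Yes iff there is a homomorphism from $\Theta^P$ to $\Theta^{P'}$ with $h$ injective.

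**Problem 3 (SE\*).**
*Input:* STRIPS instances $P$ and $P'$.
*Output:* Yes iff there are a surjection $h:2^F\to2^{F'}$ and a map $\nu:O\to O'\cup\{\mathsf{skip}\}$ that satisfy conditions 1 and 2, with $h(I)\subseteq I'$. Here $\mathsf{skip}$ labels a loop at every state.

These problems relax those of [1]. An isomorphism or subinstance isomorphism with fluent mapping $\upsilon$ induces $h(s)=\upsilon(s)$. An embedding of $P'$ in $P$ induces $h(s)=\upsilon^{-1}(s)$, where the operators with no effect on $\upsilon(F')$ are sent to $\mathsf{skip}$.

### 2.3 Known results

We use the following published results.

**Fact A** (Lovász [5]). Two finite relational structures with the same finite signature are isomorphic iff every finite structure has equally many homomorphisms to both.

**Fact B** [6]. Isomorphism of explicitly given finite relational structures is GI-complete, that is, polynomial-time equivalent to graph isomorphism.

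**Fact C** (Hearn and Demaine [7]). In a cubic graph with edge weights 1 and 2, call an orientation *legal* if every vertex has incoming weight at least 2. Given a legal orientation and an edge $e^*$, it is PSPACE-complete to decide whether $e^*$ can be reversed by a sequence of single-edge reversals through legal orientations.

**Fact D** (Papadimitriou and Yannakakis [8]). It is NEXP-complete to decide whether a graph on $\{0,1\}^n$, whose adjacency relation is given by a Boolean circuit, is 3-colourable.

## 3 The State-Space Isomorphism Problem

Instances in this section are in FDR unless stated otherwise.

### 3.1 Two-way plans

We use the following *letters*. Each has two associated partial assignments.

| Letter $a$ | Meaning | $\mathsf{src}(a)$ | $\mathsf{tgt}(a)$ |
|---|---|---|---|
| $o$ | follow an $o$-transition | $\mathsf{pre}(o)$ | $\mathsf{post}(o)$ |
| $\bar o$ | follow one backwards | $\mathsf{post}(o)$ | $\mathsf{pre}(o)$ |
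| $o?$ | test that $o$ applies | $\mathsf{pre}(o)$ | $\mathsf{pre}(o)$ |
| $\mathsf{goal}$ | test for a goal state | $G$ | $G$ |
| $\mathsf{init}$ | test for the initial state | $I$ | $I$ |

A letter *mentions* $v$ if its source or its target assigns $v$. Write $s\xrightarrow{a}t$ if $s$ extends $\mathsf{src}(a)$, $t$ extends $\mathsf{tgt}(a)$, and $s,t$ agree on the variables not mentioned by $a$. This gives each letter its stated meaning.

A word $w=a_1\cdots a_k$ is a *two-way plan* if it labels a walk $s_0\xrightarrow{a_1}\cdots\xrightarrow{a_k}s_k$ from some state $s_0$. We then write $s_0\xrightarrow{w}s_k$. The word $\bar w$ is obtained by reversing $w$ and exchanging each $o$ with $\bar o$. It labels the reversed walks.

Let $\mathsf{var}(w)$ be the set of variables mentioned in $w$. On each such variable, $\mathsf{src}(w)$ agrees with the source of the first letter mentioning it, and is undefined if that source is undefined there. Define $\mathsf{tgt}(w)$ in the same way from the target of the last such letter.

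**Lemma 1.** *A word $w$ is a two-way plan iff it has no factor $a\,w'\,b$ in which $\mathsf{tgt}(a)$ and $\mathsf{src}(b)$ assign different values to a variable outside $\mathsf{var}(w')$. In that case, $s\xrightarrow{w}t$ iff $s$ extends $\mathsf{src}(w)$, $t$ extends $\mathsf{tgt}(w)$, and $s,t$ agree outside $\mathsf{var}(w)$.*

*Proof.* The conditions on a walk concern each variable $v$ separately. The letters mentioning $v$ cut the positions $0,\dots,k$ into intervals, on each of which $v$ is constant. The value on an interval is constrained only by the target of the preceding letter and the source of the following one. Values on different intervals can be chosen independently. Finally, the first and last intervals are distinct exactly when $v\in\mathsf{var}(w)$. ∎

The *rank* $r_P(w)$ is the number of distinct nonempty sets $\{t\mid s\xrightarrow{w}t\}$ as $s$ ranges over all states. By Lemma 1,

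$$
r_P(w)=\begin{cases}\prod_{v\notin\mathsf{var}(w)}|D_v|&\text{if $w$ is a two-way plan,}\\ 0&\text{otherwise.}\end{cases}\tag{1}
$$

### 3.2 A complete invariant

A map $\nu:O\to O'$ extends to words letter by letter, fixing $\mathsf{goal}$ and $\mathsf{init}$.

**Proposition 1.** *Let $P$ and $P'$ be FDR instances.*

*(a) A map $\nu:O\to O'$ extends to a homomorphism of state spaces iff it sends two-way plans to two-way plans.*

*(b) A bijection $\nu:O\to O'$ extends to an isomorphism of state spaces iff $r_P(w)=r_{P'}(\nu(w))$ for every word $w$.*

The proof counts homomorphisms. Regard $\Theta^P$ as a relational structure with one binary relation per operator and two unary relations, for initial and goal states. Let $X$ be any finite structure with this signature. Define the *arcs* of $X$ as follows:

- each pair $(x,y)$ in the relation of $o$ gives the arcs $(x,o,y)$, $(y,\bar o,x)$ and $(x,o?,x)$;
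- each initial or goal element gives a loop labelled $\mathsf{init}$ or $\mathsf{goal}$, respectively.

A map $h:X\to\Theta^P$ is a homomorphism of structures iff $h(x)\xrightarrow{a}h(y)$ for every arc $(x,a,y)$.

A *piece* is a nonempty set of elements together with a set of arcs between them that is closed under reversal and connects them. Pieces are ordered by inclusion of elements and arcs. A *$v$-block* is a connected component of the graph formed by all elements and the arcs not mentioning $v$. We regard it as a piece.

An arc $(x,a,y)$ *pins* the $v$-block of $x$ to the value $\mathsf{src}(a)(v)$, if this value is defined. A $v$-block is *free* if no arc pins it.

**Lemma 2.** *There is a homomorphism $X\to\Theta^P$ iff every walk along arcs of $X$ is labelled by a two-way plan of $P$. In that case, the number of homomorphisms is*

$$\prod_v|D_v|^{\,\text{number of free }v\text{-blocks}}.$$

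*Proof.* The target condition of an arc is the source condition of its reverse. Hence $h$ is a homomorphism iff, for each $v$, the function $x\mapsto h(x)(v)$ is constant on $v$-blocks and respects their pins. So a homomorphism exists iff no $v$-block has two different pins, and the count follows.

A homomorphism maps walks to walks. Conversely, suppose that $(x,a,y)$ and $(x',b,y')$ pin a $v$-block to different values. Let $w$ label a walk from $x$ to $x'$ in that block. Then $\bar a\,w\,b$ labels a walk of $X$, and it is not a two-way plan by Lemma 1. ∎

The next lemma is the reason for including the letters $o?$. It allows us to tell whether a block is free without knowing its variable. Call a piece $K$ *closed* if every arc that starts at an element of $K$, and does not belong to $K$, is labelled by a forward letter $o\in O$.

**Lemma 3.** *A $v$-block is free iff it is closed.*

*Proof.* (⇒) An arc that starts in the block and does not belong to it mentions $v$. Unless its letter is a forward letter, its source assigns every variable it mentions, so the arc pins the block.

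(⇐) Suppose that $(x,a,y)$ pins the block. This arc mentions $v$, so it does not belong to the block. If $a$ is not a forward letter, the block is not closed. If $a=o$, then $\mathsf{pre}(o)$ assigns $v$, and the arc $(x,o?,x)$ shows that the block is not closed. ∎

*Proof of Proposition 1.* For (a), apply Lemma 2 to $P'$, taking for $X$ the structure $\Theta^P$ relabelled by $\nu$. The labels of its walks are exactly the images of the two-way plans of $P$.

For (b), the condition is necessary because the rank is defined from the state space alone. For sufficiency, identify $O$ with $O'$ through $\nu$, and fix a finite structure $X$. By (1), the two instances have the same two-way plans. By Lemma 2, $X$ therefore maps to both state spaces or to neither. Suppose that it maps to both.

For each piece $K$, put

$$m_P(K)=\prod_{v\,:\,K\text{ is a }v\text{-block}}|D_v|.$$

Choose a walk in $K$ that uses all its arcs, and let $w_K$ be its label, which may be empty. This word is a two-way plan of both instances. A variable $v$ is unmentioned in $w_K$ iff $K$ is contained in a $v$-block, and that block is then unique. Consequently,

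$$r_P(w_K)=\prod_{K'\supseteq K}m_P(K'),$$

and the same identity holds for $P'$. The ranks agree and all factors are positive. Downward induction on pieces therefore gives $m_P(K)=m_{P'}(K)$ for every $K$.

By Lemmas 2 and 3, the number of homomorphisms from $X$ to $\Theta^P$ is

$$\prod_{K\text{ closed}}m_P(K).$$

Being closed depends only on $X$, so this number is the same for $\Theta^{P'}$. Fact A completes the proof. ∎

### 3.3 Symmetric states

A *symmetry* of $\Theta^P$ is an isomorphism from $\Theta^P$ to itself, except that condition 3 is not imposed. Let $L(s)$ be the set of words without $\mathsf{init}$ that label a walk from $s$. The *visible part* of $s$ is the partial assignment

$$\mathsf{vis}(s)=\bigcup_{w\in L(s)}\mathsf{src}(w).$$

**Corollary 1.** *A symmetry fixing every operator maps $s$ to $t$ iff $\mathsf{vis}(s)=\mathsf{vis}(t)$.*

*Proof.* (⇒) Such a symmetry gives $L(s)=L(t)$.

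(⇐) By Lemma 1, $L(s)$ consists of the two-way plans $w$ without $\mathsf{init}$ such that $\mathsf{src}(w)\subseteq\mathsf{vis}(s)$. Thus $L(s)=L(t)$.

Let $P_s$ be $P$ with initial state $s$. Consider a word $w_0\,\mathsf{init}\,w_1\cdots\mathsf{init}\,w_k$, where $k\ge1$ and no $w_i$ contains $\mathsf{init}$. It is a two-way plan of $P_s$ iff $\bar w_0,w_k\in L(s)$ and $s\xrightarrow{w_i}s$ for $0<i<k$. By Lemma 1, $s\xrightarrow{w_i}s$ iff $w_i,\bar w_i\in L(s)$. Hence $P_s$ and $P_t$ have the same two-way plans, and the same ranks by (1). Apply Proposition 1(b) with $\nu$ the identity. ∎

### 3.4 Complexity results

**Proposition 2.** *The following problems are PSPACE-complete for FDR instances:*

1. *SI\*;*
2. *deciding whether there is a homomorphism between two state spaces;*
3. *deciding whether some symmetry maps a given state to another.*

*They remain PSPACE-hard for STRIPS instances in which every operator has two delete effects, no add effect and at most six preconditions.*

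*Proof. Membership.* The third problem is SI\* on $P_s$ and $P_t$. For the first two, enumerate the candidate maps $\nu$. For each of them, search for a word violating the relevant condition of Proposition 1 by guessing one letter at a time.

For each instance, it suffices to store $\mathsf{var}(w)$ and $\mathsf{tgt}(w)$, or the fact that the current word is not a two-way plan. Indeed, $wa$ is a two-way plan iff $w$ is one and $\mathsf{tgt}(w)$ is consistent with $\mathsf{src}(a)$. Moreover, $\mathsf{tgt}(wa)$ consists of $\mathsf{tgt}(a)$ and the part of $\mathsf{tgt}(w)$ outside $\mathsf{var}(a)$. The ranks are computed by (1) and have polynomially many bits. The search thus uses nondeterministic polynomial space, and Savitch's theorem gives membership in PSPACE.

*Hardness.* Take an instance of Fact C with initial orientation $\omega_0$. For each edge $e=pq$, create fluents $e,e_p,e_q$. The *code* of a partial orientation contains $e$ and $e_p$ for each edge $e$ pointing to $p$, and nothing else. A partial orientation is legal if its oriented edges bring weight at least 2 to every vertex.

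For each edge $e=pq$ and each choice of its endpoint $p$, create the operators

$$\mathsf{pre}=\{e,e_p\}\cup S,\qquad \mathsf{eff}^-=\{e,e_p\}.$$

Here $S$ ranges over the sets of fluents $e'_p,e'_q$, with $e'\ne e$, that certify incoming weight at least 2 at both $p$ and $q$. There are at most 16 such sets, each of size at most four.

From the code of a legal partial orientation, a forward transition erases the orientation of an edge and preserves legality. A backward transition requires the fluent $e$ to be false, and orients that previously unoriented edge. Thus the connected component $K$ of the code of $\omega_0$ contains only codes of legal partial orientations.

Each legal reversal is simulated by erasing the edge and then orienting it the other way. Conversely, all completions of a legal partial orientation are legal and are connected by reversals, and partial orientations adjacent in $K$ share a completion. Let $q$ be the tail of $e^*$ in $\omega_0$. It follows that $e^*$ can be reversed iff some state of $K$ contains $e^*_q$.

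Add a fluent $f$ that occurs in no operator, and take the goal $\{f,e^*_q\}$. Let $t$ be the code of $\omega_0$ and let $s=t\cup\{f\}$. The component of $t$ contains no goal state. If $e^*$ can be reversed, the component of $s$ contains one, so there is no homomorphism from $\Theta^{P_s}$ to $\Theta^{P_t}$. Otherwise, toggling $f$ on these two components, and fixing all other states, is a symmetry mapping $s$ to $t$. As PSPACE is closed under complement, all three problems are PSPACE-hard. ∎

### 3.5 The role of labels and unconditional effects

*Succinct graph isomorphism* asks whether two graphs on $\{0,1\}^n$, given by circuits, are isomorphic. Extending our upper bound in either of the following ways would place that problem in PSPACE.

**Proposition 3.** *Succinct graph isomorphism reduces in polynomial time to each of these variants of SI\* for FDR: the variant where transition labels are erased, and the variant where conditional effects are allowed.*

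*Proof.* Take a circuit with inputs $b,x,y$ and gates $g_1,\dots,g_m$ of fan-in at most two, in topological order, such that $g_m=1$ iff $(x,y)$ is an edge of the graph $\mathcal G_b$. Use a Boolean variable for each input bit and gate. Add a phase variable with domain $\{\mathsf{root},\mathsf{vertex}\}\cup\mathbb Z_\ell$, where $\ell=2m+n$.

Consider the following program of $\ell$ steps. First, for $j=1,\dots,m$, add to $g_j$, modulo 2, the function that gate $j$ computes from its inputs. Next, repeat these steps in reverse order. Finally, swap $x$ and $y$ one bit at a time. Step $j$ also moves the phase from $j-1$ to $j\bmod\ell$. Each step permutes the assignments of at most three Boolean variables. It can therefore be written as one operator with conditional effects, or as at most eight ordinary operators.

Add two operators, both requiring all gate variables to be 0. The first moves from phase 0 to $\mathsf{vertex}$ and sets $y$ to 0. The second requires $y=0$, moves from $\mathsf{vertex}$ to $\mathsf{root}$, and sets $x$ to 0. The goal is phase $m$ with $g_m=1$. The instance $P_b$ starts in phase $\mathsf{root}$, with the given bit $b$ and all other variables 0.

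In the component of its initial state, the predecessors of that state are states $[x]$, one per vertex. The predecessors of $[x]$ are states $[x,y]$, one per vertex $y$. The rest of the component consists of a directed path of length $\ell$ from each $[x,y]$ to $[y,x]$. That path contains a goal state iff $(x,y)$ is an edge of $\mathcal G_b$.

An isomorphism between the state spaces of $P_0$ and $P_1$, even with labels erased, therefore sends $[x]$ to $[\pi(x)]$ for some permutation $\pi$. Following the paths shows that it sends $[x,y]$ to $[\pi(x),\pi(y)]$, so $\pi$ is a graph isomorphism. Conversely, a graph isomorphism gives an isomorphism between the two components that preserves step numbers. Exchange these components by it and its inverse, and fix all other states. ∎

## 4 Unary and Delete-Free Instances

The ticket gate uses an operator with two effects, one of them a deletion. For unary or delete-free instances, we show that the state space determines the operators up to one trivial ambiguity.

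Call a fluent *untested* if it occurs in no precondition and not in the goal. *Flipping* it exchanges its two truth values throughout the instance. This preserves the state space up to isomorphism.

**Proposition 4.** *Let $P,P'$ be STRIPS instances that are both unary or both delete-free, and let $(h,\nu)$ be an isomorphism of their state spaces. After flipping some untested fluents, there is a bijection $\upsilon:F\to F'$ that maps $G$ to $G'$ and the precondition and effects of each operator $o$ to those of $\nu(o)$.*

We start with a lemma that holds for all STRIPS instances.

**Lemma 4.** *If $(h,\nu)$ is an isomorphism of STRIPS state spaces, there is a bijection $\upsilon:F\to F'$ such that $\upsilon(G)=G'$ and, for every $o$,*

$$\upsilon(\mathsf{pre}(o))=\mathsf{pre}(\nu(o)),\qquad \upsilon(\mathsf{var}(o))=\mathsf{var}(\nu(o)).$$

*Proof.* The words $\mathsf{goal}$, $o?$ and $o\bar o$ all label closed walks at the state $F$. Every concatenation of them is thus a two-way plan. By (1), the ranks determine $|F|$ and the size of the union of any subfamily of the sets $G,\mathsf{pre}(o),\mathsf{var}(o)$. By inclusion–exclusion, corresponding cells of the two Venn diagrams have equal sizes. Choose $\upsilon$ cell by cell. ∎

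*Proof of Proposition 4.* Identify operators through $\nu$ and fluents through Lemma 4. The two instances now have the same two-way plans and the same sets $G,\mathsf{pre}(o),\mathsf{var}(o)$. If they are delete-free, then $\mathsf{eff}^+(o)=\mathsf{var}(o)\setminus\mathsf{pre}(o)$, and we are done.

Suppose that they are unary. In this proof, a *test* is a letter $p?$, with $p\in O$, or $\mathsf{goal}$. Call $o$ *blind* if $\mathsf{var}(o)\ne\mathsf{pre}(o)$. A blind operator assigns the same fluent in both instances. Any other operator either has no effect or is *strict*, meaning that it deletes one of its preconditions. It is strict iff $oo$ is not a two-way plan, so the instances agree on this too.

Let a strict operator $o$ delete $f$ in $P$ and $f'$ in $P'$. For a test $a$, the word $oa$ is a two-way plan iff $a$ does not mention the deleted fluent. Hence $f$ and $f'$ occur in the same tests.

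Suppose that a blind operator $p$ assigns $f$. Then $o\,p\,\bar p\,o$ is a two-way plan of $P$, as witnessed by the states $F,\ F\setminus\{f\},\ F[p],\ F,\ F\setminus\{f\}$. By Lemma 1 in $P'$, the operator $p$ must mention $f'$. Since $f\notin\mathsf{pre}(p)$, also $f'\notin\mathsf{pre}(p)$, and so $f'=f$. The symmetric argument applies if a blind operator assigns $f'$.

Now partition the fluents assigned by no blind operator according to the tests in which they occur. We have shown that $f=f'$ or that $f,f'$ lie in the same class. Suppose that strict operators $o,p$ delete members of one class. Both require the whole class, so $o\bar p$ is a two-way plan iff they delete the same member. This holds in both instances. A permutation of each class therefore makes all strict operators agree, and it preserves the identifications already made.

It remains to compare the values assigned by blind operators. Let $o$ be blind and assign $f$. If a test $a$ mentions $f$, then $o$ adds $f$ iff $oa$ is a two-way plan. Otherwise $f$ is untested, and only blind operators assign it. Two such operators $o,p$ assign the same value iff $o\bar p$ is a two-way plan. Thus the instances agree on $f$, possibly after flipping it. ∎

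Proposition 4 does not assert that $\upsilon(I)=I'$. By Corollary 1, only the visible part of the initial state matters.

**Lemma 5.** *For unary or delete-free STRIPS instances, $\mathsf{vis}(I)$ can be computed in polynomial time.*

*Proof.* Fix a fluent $v$. Let $O_v$ be the set of operators not mentioning $v$, and let $K$ be the component of $I$ under their transitions. Then $\mathsf{vis}(I)$ assigns $v$ iff some state of $K$ extends the source of a letter $a\ne\mathsf{init}$ whose source assigns $v$.

Write $E(o)=\mathsf{eff}^+(o)\cup\mathsf{eff}^-(o)$. Starting from $c=I$, add $E(o)$ to $c$ whenever $o\in O_v$ and $\mathsf{pre}(o)\setminus E(o)\subseteq c$, until nothing changes. For unary or delete-free operators, each proper enlargement follows one transition forwards or backwards. Hence the final $c$ belongs to $K$. Both ends of an $o$-transition contain $\mathsf{pre}(o)\setminus E(o)$ and differ only within $E(o)$. Hence every state of $K$ is contained in $c$.

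We claim that it suffices to test the letters at $c$. Suppose that $s\in K$ and $a$ form a witness. If $\mathsf{src}(a)$ has no negative literal, then $c$ also extends it. Otherwise $a=\bar o$, where $o$ deletes a single fluent $f$. If $f\notin c$, then $c$ again extends $\mathsf{src}(a)$. If $f\in c$, then $f\ne v$, because $f\notin s$ and $v$ is constant on $K$. In that case $v\in\mathsf{pre}(o)\subseteq c$, so $o?$ is a witness at $c$. ∎

**Proposition 5.** *SI\* is GI-complete for pairs of unary STRIPS instances, and for pairs of delete-free STRIPS instances.*

*Proof.* Build a relational structure $M_P$ whose elements are the operators and the literals. Its relations record which elements are operators, which literals are complementary, the preconditions, the effects, $G$ and $\mathsf{vis}(I)$. By Lemma 5, this takes polynomial time.

An isomorphism from $M_P$ to $M_{P'}$ induces a bijection $g$ of states that preserves transitions and goal states in both directions. Visible parts commute with renaming and flipping, so $\mathsf{vis}(g(I))=\mathsf{vis}(I')$. Composing $g$ with the symmetry given by Corollary 1 yields an isomorphism of state spaces.

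Conversely, let $(h,\nu)$ be an isomorphism of state spaces, and let $g$ be the bijection of states induced by Proposition 4. Then $h\circ g^{-1}$ is a symmetry that fixes every operator and maps $g(I)$ to $I'$. So $\mathsf{vis}(g(I))=\mathsf{vis}(I')$, and $M_P\cong M_{P'}$. Membership in GI follows from Fact B.

For hardness, encode a graph by one fluent per vertex, an extra fluent $f$, and one operator per edge that requires its endpoints and adds $f$. Take $I=\varnothing$ and $G=\{f\}$. This instance is both unary and delete-free. Isomorphic graphs give isomorphic state spaces, and the converse follows from Lemma 4. ∎

## 5 The State-Space Subinstance and Embedding Problems

By Proposition 2, both homomorphisms and isomorphisms can be detected in polynomial space. We now show that requiring an injective or surjective mapping raises the complexity to NEXP.

**Proposition 6.** *SSI\* and SE\* are NEXP-complete. This holds even for instances with equally many fluents, no add effects and empty goals, and whether or not the condition on initial states is imposed.*

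For membership, guess $h$ and $\nu$ and check them on the explicit state spaces. For hardness, we reduce from Fact D.

The source will consist of four copies of one transition system, together with isolated states. The target will have to tell these copies apart using extra fluents, called *registers*. At certain states only two registers are available. Each must then split the four copies into two pairs, and the two splittings must differ. The three possible splittings serve as colours.

### 5.1 Encoding the circuit

Let $\mathcal G$ be the input graph on $\{0,1\}^n$. By adding isolated vertices, we may assume that vertex $0$ is isolated. Take a circuit with inputs $x,x'$ and gates $g_1,\dots,g_m$ of fan-in at most two, in topological order. It has a gate $\mathsf{edge}$, true iff $x,x'$ are adjacent, and a gate $\mathsf{same}$, true iff $x=x'\ne0$.

A *configuration* assigns the input bits, the gate bits and a counter $k\in\{0,\dots,m\}$. A *rule* has two sides, which are partial assignments of the same variables, and allows either side to be replaced by the other. We use two kinds:

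- for each input bit $b$, the *flip rule* with sides $\{k=0,b=0\}$ and $\{k=0,b=1\}$;
- for each gate $g_j$ and each assignment $\sigma$ of its inputs, giving output $\beta$, the *gate rule* with sides $\sigma\cup\{k=j-1,g_j=0\}$ and $\sigma\cup\{k=j,g_j=\beta\}$.

Let $\gamma(x,x',j)$ be the configuration with inputs $x,x'$, counter $j$, the first $j$ gates correctly evaluated, and the other gates 0. These configurations are closed under the rules and connected by them.

**Construction 1.** We build a set of fluents and operators $Q$. Let $A,B,C,D$ be four symbols. The set $F_0$ contains a fluent for each variable–value pair, a lock $z$, a flag $z_r$ for each rule $r$, and a *check flag* $z_R$ for each two-element set $R\subseteq\{A,B,C,D\}$. Create the following operators.

- For each side $\alpha$ of each rule $r$, an operator requires and deletes $\alpha\cup\{z,z_r\}$.
- For each $R$, a *check* operator requires $z,z_R$ and $k=m$, and deletes $z,z_R$. It also requires $\mathsf{edge}=1$ if $R=\{A,B\}$, and $\mathsf{same}=1$ otherwise.

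Number these operators $o_1,\dots,o_{q-1}$ and put $M=|F_0|+7$. Add padding fluents $p_1,\dots,p_{qM}$, and let $o_i$ also require $p_1,\dots,p_{iM}$.

The *code* $[x,x',j]$ is the state consisting of the variable–value pairs of $\gamma(x,x',j)$, the lock, all flags and all padding fluents. The last operator $o_q$, called *start*, requires every fluent of $Q$ and deletes those outside $[0,0,0]$.

The operators have pairwise distinct nonempty delete sets, and

$$iM\le|\mathsf{pre}(o_i)|\le iM+|F_0|.\tag{2}$$

Each operator deletes only its own preconditions, so it is injective on the states where it applies. Let $W$ be the set of codes and their immediate successors.

**Lemma 6.** *The set $W$ is connected by transitions other than start. The only transition with exactly one end in $W$ is the unique start transition. A state of $W$ that is not a code has no successor. Its incoming transitions are either one check from a code, or the two operators of a rule, from codes related by that rule.*

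*Proof.* A code contains $z$, so only start can lead to it. Start applies only in the full state, which is not in $W$.

A successor of a code lacks $z$, so no operator applies in it. It also lacks exactly one flag, so only operators associated with that flag can lead to it. By injectivity, each does so from at most one state. For a rule, both operators do so, from the codes of the two configurations that it relates. Connectivity now follows from that of the configurations. ∎

### 5.2 The reduction

**Construction 2.** The instance $P$ extends $Q$ with two fluents $y_1,y_2$ that occur in no operator, and six fluents $t_1,\dots,t_6$ that are added to every precondition.

The instance $P'$ extends $Q$ with eight registers: the *colour registers* $A,B,C,D$, and two pairs $d=(d_1,d_2)$ and $e=(e_1,e_2)$. Registers occur in no precondition, and are deleted as follows.

| Operator | Registers deleted |
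|---|---|
| either side of a flip rule for $x$ | $A,C,D$ |
| either side of a flip rule for $x'$ | $B$ |
| either side of a gate rule | none |
| check $R$ | $e$, and the two colour registers outside $R$ |
| start | $d$, and $A,B,C,D$ |

Take $I=[0,0,0]\cup\{t_1,\dots,t_6\}$, $I'=[0,0,0]$, and empty goals.

The construction takes polynomial time, and the two instances have equally many fluents. Write $(s,y)$ for the state of $P$ with $Q$-part $s$, with $y\in\mathbb F_2^2$, and with every $t_i$ true. All other states of $P$ are isolated.

**Lemma 7.** *If $\mathcal G$ is 3-colourable, there is a homomorphism $(h,\nu)$ from $\Theta^P$ to $\Theta^{P'}$ with $h$ bijective.*

*Proof.* Use the three nonzero linear forms on $\mathbb F_2^2$ as colours. For $x\ne0$, let $A_x=B_x$ be the colour of $x$, and let $C_x,D_x$ be the other two forms. Let $A_0,B_0,C_0,D_0$ be zero.

Let $\nu$ match the two copies of each operator of $Q$. Give $h(s,y)$ the $Q$-part $s$ and the following register values.

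- Set $d=0$ if $s\in W$, and $d=y$ otherwise.
- Set $e=y$ if $s$ contains every check flag, and $e=0$ otherwise.
- Outside $W$, set the colour registers to 0. At $[x,x',j]$, give them the values $A_x(y),B_{x'}(y),C_x(y),D_x(y)$. At a successor of a code, take the values at that code and apply the deletions of the operator.

The last prescription is unambiguous by Lemma 6. Indeed, the colour registers at two codes related by a rule can differ only in registers that the rule's operators delete.

We check that transitions are preserved. Every operator other than start preserves both $d$ and membership in $W$, whereas start deletes $d$ and enters $W$. Every operator other than a check preserves both $e$ and the check flags, whereas a check deletes $e$ and a check flag. The colour registers behave correctly inside $W$ by definition. They are zero outside $W$ and at the target of start. Finally, $h(I)=I'$.

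For each $s$, the registers determine $y$. Outside $W$, we have $d=y$. Inside $W$, we have $e=y$, except at the target of a check $R$. At such a target, the two registers of $R$ hold the values of two distinct nonzero linear forms, which determine $y$.

Thus $h$ is injective on the states $(s,y)$. The remaining states are isolated and the two state spaces have equal size, so any extension of $h$ to a bijection is a homomorphism. ∎

**Lemma 8.** *If an injection $h:2^F\to2^{F'}$ and a map $\nu:O\to O'\cup\{\mathsf{skip}\}$ preserve transitions, then $\mathcal G$ is 3-colourable.*

*Proof.* We first determine $\nu$. Every operator of $P$ applies in the full state, and the resulting states are distinct from it and from each other. As $h$ is injective, $\nu$ is injective and never takes the value $\mathsf{skip}$.

Suppose that $\nu$ maps the copy of $o_i$ to the copy of $o_j$. The latter must apply in at least as many states as the former. Measuring preconditions in $Q$, this gives $|\mathsf{pre}(o_j)|\le|\mathsf{pre}(o_i)|+6$. By (2), we have $jM<(i+1)M$, so $j\le i$. Since $\nu$ is injective, induction on $i$ gives $j=i$ for all $i$.

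Fix $y$. The state $h([0,0,0],y)$ is the target of a start transition, so it has $Q$-part $[0,0,0]$ and $d=0$. The operators of $Q$ are deterministic and injective, and only start affects $d$. By the connectivity in Lemma 6, $h(s,y)$ has $Q$-part $s$ and $d=0$ for every $s\in W$.

Codes with the same $x$ are connected by gate rules and flips of $x'$, whose operators do not affect $A,C,D$. The values of these registers in $h([x,x',j],y)$ are therefore functions $A_x(y),C_x(y),D_x(y)$. Likewise, the value of $B$ is a function $B_{x'}(y)$.

Let $s\in W$ be the target of a check $R$. The four states $h(s,y)$ have the same $Q$-part, and all their registers outside $R$ are zero. Since these states are distinct, the two functions associated with $R$ jointly define a bijection of $\mathbb F_2^2$. Each of them thus partitions $\mathbb F_2^2$ into two pairs, and the two partitions differ. There are exactly three such partitions.

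For $x\ne0$, apply this to the five checks available at $[x,x,m]$. The functions $A_x,C_x,D_x$ give three distinct partitions, and so do $B_x,C_x,D_x$. Hence $A_x$ and $B_x$ give the same partition, which we take as the colour of $x$. If $x,x'$ are adjacent, the check $\{A,B\}$ at $[x,x',m]$ shows that their colours differ. The isolated vertex 0 receives any colour. ∎

*Proof of Proposition 6.* If $\mathcal G$ is 3-colourable, the mapping of Lemma 7 witnesses both SSI\* and SE\*. Conversely, a witness for either problem is injective, because the two state spaces have equal size. Lemma 8 then gives a colouring, without using the initial states. ∎

The algorithms of [1] rely on polynomial-time encodings into SAT. Since $\mathrm{NP}\ne\mathrm{NEXP}$ by the nondeterministic time hierarchy theorem, we obtain an unconditional limit on that approach.

**Corollary 2.** *Neither SSI\* nor SE\* has a polynomial-time many-one reduction to SAT.*

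## 6 Related work

The closest works are [1], from which our three problems are derived, and that of Shleyfman and Jonsson [4]. The latter proves that computing structural symmetries is GI-complete, and gives the PSPACE lower bound recalled in the introduction. Proposition 2 supplies a polynomial-space algorithm for labelled symmetries, together with a lower bound for operators that have just two delete effects. Proposition 4 shows that, for unary or delete-free STRIPS, every permutation of operators induced by a state-space symmetry is already induced by a renaming of fluents, up to flips. Das, Scharpfenecker and Torán [2] study isomorphism for graphs given by circuits and formulas, and Proposition 3 connects our problem to theirs.

Other comparisons of planning models have different aims. Horčík and Fišer [9] use endomorphisms of tasks and of factored transition systems to remove redundant operators. Shrinah, Long and Eder [10] test the functional equivalence of lifted domain models. Bonet and Geffner [11] learn models that reproduce explicitly given state graphs.

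Several ingredients of our proofs come from elsewhere. Viewing a fluent as a mapping into a two-state system is the idea behind the theory of regions [12]. Proving isomorphism by counting homomorphisms is due to Lovász [5]; our contribution is that, for planning state spaces, all these counts are determined by the ranks of words. The computing and uncomputing in Proposition 3 follows Bennett [13]. The registers of Section 5 act like the partially informed players of Peterson and Reif [14]. The use of the three pairings of four objects as colours goes back to work on exhaustive testing by Seroussi and Bshouty [15].

## 7 Conclusion

The labelled state space of a planning instance without conditional effects is determined by its two-way plans and their ranks. This places state-space isomorphism in PSPACE. For STRIPS with positive preconditions, the problem is GI-complete with one effect per operator and PSPACE-complete with two. The state-space versions of subinstance isomorphism and embedding are NEXP-complete.

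Our polynomial-space algorithm decides whether an isomorphism exists, but does not construct one. It remains to determine whether an isomorphism can always be evaluated, state by state, in polynomial space. The complexity of SSI\* and SE\* for unary operators is also open.
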